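# Differentiability along the noise, with a sharp modulus, for Lipschitz solutions of degenerate HJBI equations arising in biological management under ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case dynamics of a population model under ambiguity are expressed through derivatives of a viscosity solution to a degenerate Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. We ask whether these derivatives exist. Consider an HJBI equation in any dimension whose diffusion coefficients are bounded, Hölder continuous, and possibly controlled by both players. Consider a viscosity solution that is Lipschitz continuous in the state and on which the lower-order terms are bounded. We prove that, at every interior point, it is differentiable in each direction along which the noise is bounded from below uniformly in the controls. The derivative is continuous with the modulus $(\ln\ln(1/r))^{-1/2}$. We assume no convexity of the equation, no semiconvexity of the solution, and no nondegeneracy in the other directions. A constant-coefficient game shows that the modulus is optimal in this class, and that differentiability can fail for solutions that are Hölder continuous of any given order below one. As an application, the HJBI equation of a multi-species jump-diffusion model with bounded Lipschitz coefficients and unbounded ambiguity has a unique bounded Lipschitz viscosity solution, and the formulas for its worst-case distortions define continuous functions.

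**AMS Classification**

35B65: Smoothness and regularity of solutions

35K65: Degenerate parabolic equations

49L25: Viscosity solutions

49N70: Differential games

93E20: Optimal stochastic control

## 1. Introduction

Stochastic population models are usually degenerate. In logistic-type models, the noise vanishes at extinction and at the carrying capacity [1]. With several species, the degeneracy also reaches the interior of the state space, because a few environmental factors may drive many populations. An intervention can add noise of its own, in directions that depend on the intervention.

A manager who distrusts the model may use multiplier robust control [2], in which nature distorts the noise at an entropic cost. Yoshioka and Tsujimura [3] applied this approach to a bounded single-species jump-diffusion and studied its HJBI equation in both the viscosity and the distribution senses. Their formulas for the intervention and the drift distortion involve the derivative of the value function along the noise. The distribution approach provides this derivative only as an $L^2$ function, and they identified differentiability as the weak point of the viscosity approach. They also proposed several dimensions, controlled diffusion, and unbounded ambiguity for further study.

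Differentiability of viscosity solutions is known in several situations. Uniformly elliptic and parabolic equations have $C^{1,\alpha}$ solutions by the Krylov-Safonov theory [4, 5]. For degenerate Bellman equations with smooth data, regularity in nondegenerate directions rests on one-sided bounds for second derivatives [6, 7]. Federico et al. [8] showed that semiconvex supersolutions of Bellman equations are differentiable along the range of each diffusion coefficient. Partial $C^{1,\alpha}$ regularity holds when the noise is nondegenerate in one group of variables and absent from the others [9, 10]. Zhang [11] treated one-dimensional uncontrolled diffusions with rough terminal data. For linear equations, Krylov and Priola [12] showed that adding a degenerate diffusion with coefficients depending only on time preserves the basic estimates. To our knowledge, no result covers a merely Lipschitz solution when the players can switch on further noise, of arbitrary rank, in other directions.

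The objective of this paper is to settle this case. Call $e$ a noise direction at $x$ if every admissible diffusion matrix at $x$ dominates $e\otimes e$. For bounded Hölder diffusion coefficients and bounded lower-order terms, **Theorem 1** shows that a viscosity solution that is Lipschitz in the state is differentiable along all noise directions at interior points. The derivative has the modulus of continuity $(\ln\ln(1/r))^{-1/2}$, with a constant independent of the dimension. **Theorem 2** shows, with a game in which both players act on the diffusion, that neither this modulus nor the Lipschitz exponent can be improved. The double logarithm comes from the law of the iterated logarithm. **Theorem 3** applies the result to a multi-species version of the model of [3] with bounded Lipschitz coefficients, controlled diffusion, and unbounded ambiguity.

The proof turns the interior problem into a boundary problem for a symmetric difference of the solution. Adding a variable in this way goes back to Kruzhkov [13] in one dimension. It corresponds to reflection coupling [14] and to the method of Ishii and Lions [15]. We then reduce the oscillation of a boundary quotient, as in Krylov's boundary gradient estimate [16]. The Harnack inequality needed there is unavailable here. We replace it by Lipschitz continuity and an explicit barrier in a thin cylinder. The counterexample uses the tangential moves of the curvature game of Kohn and Serfaty [17].

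Section 2 formulates the model and the class of equations. Section 3 contains the proofs. Section 4 gives conclusions and remaining questions.

## 2. Mathematical model

### 2.1 Mathematical setting

The state $X_t$ lists the normalized sizes of $d$ populations. Let $B$ and $\tilde B$ be standard Brownian motions, with $B$ of dimension $m$. For $i=1,2$, let $N^{(i)}$ be a compound Poisson process with intensity $\nu_i\ge0$ and jump law $g_i$ on $[0,1]^d$. These four processes are independent.

Matrices carry the Hilbert-Schmidt norm. The largest eigenvalue of a symmetric matrix $X$ is $\Lambda(X)$, and $\Lambda^+=\max\{\Lambda,0\}$. The componentwise product is $\circ$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. Set

$$\omega(r)=\bigl(\ln\ln(16+1/r)\bigr)^{-1/2}\quad(r>0),\qquad \omega(0)=0. \tag{1}$$

For each $c>0$, both $\omega(cr)$ and $\omega(r^c)$ are comparable to $\omega(r)$.

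### 2.2 Nominal model

For an intervention $q_t\in Q$ and an environmental scenario $\beta\in\mathcal B$, the dynamics are

$$\mathrm dX_t=b(X_t,q_t,\beta)\mathrm dt+A(X_t)\mathrm dB_t+\Sigma(X_t,q_t,\beta)\mathrm d\tilde B_t-X_{t-}\circ\mathrm dN^{(1)}_t+(1-X_{t-})\circ\mathrm dN^{(2)}_t. \tag{2}$$

The matrix $A$ represents the noise that is always present, and $\Sigma$ the noise that depends on the intervention and the scenario. Their ranks are arbitrary. The running cost is $f(x,q,\beta)$.

***Assumption 1***

$Q$ and $\mathcal B$ are compact metric spaces. The coefficients $b,A,\Sigma,f$ are bounded and continuous, and Lipschitz continuous in $x\in\mathbb R^d$ uniformly in $(q,\beta)$.

***Remark 1***

Coefficients given on $\Omega=[0,1]^d$ are extended to $\mathbb R^d$ by projection. The process stays in $\Omega$ if, on each face, the noise is tangential and the drift does not point outward. The model of [3] is the case $d=1$, $\Sigma=0$, $A=\sigma a(x)$, and $b=r(q)a(x)-\gamma_0x+\gamma_1(1-x)$, in the notation of that paper.

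### 2.3 Ambiguous model

Nature chooses the scenario $\beta_t$, adds the drift $A(X_t)\lambda_t$, and multiplies the intensity $\nu_i$ by $\theta_t^{(i)}$. The distortions $\lambda_t\in\mathbb R^m$ and $\theta^{(i)}_t\ge0$ are unbounded. With ambiguity-aversion parameters $\psi_0,\psi_1,\psi_2>0$, the manager minimizes and nature maximizes

$$\mathbb E\int_t^T\Bigl(f(X_s,q_s,\beta_s)-\frac{|\lambda_s|^2}{2\psi_0}-\sum_{i=1}^2\frac{\nu_i}{\psi_i}\bigl(\theta_s^{(i)}\ln\theta_s^{(i)}+1-\theta_s^{(i)}\bigr)\Bigr)\mathrm ds. \tag{3}$$

### 2.4 HJBI equation

Write $\sigma^{q\beta}=(A,\Sigma(\cdot,q,\beta))$ and $a^{q\beta}=\sigma^{q\beta}(\sigma^{q\beta})^{\top}$. The HJBI equation associated with (3) is

$$-\partial_t\Phi=\min_{q}\max_{\beta}\Bigl\{\tfrac12\operatorname{tr}(a^{q\beta}D^2\Phi)+b\cdot D\Phi+f\Bigr\}+\frac{\psi_0}{2}|A^{\top}D\Phi|^2+J\Phi,\qquad \Phi(T,\cdot)=0, \tag{4}$$

where

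$$J\Phi=\sum_{i=1}^2\frac{\nu_i}{\psi_i}\bigl(\exp(\psi_i(G_i\Phi-\Phi))-1\bigr),\qquad G_i\Phi(t,x)=\int\Phi(t,j_i(x,z))\,g_i(\mathrm dz).$$

The jump maps $j_1(x,z)=(1-z)\circ x$ and $j_2(x,z)=z+(1-z)\circ x$ are nonexpansive in $x$. Formally, the worst-case distortions are

$$\lambda^*=\psi_0A^{\top}D\Phi,\qquad \theta^{(i)*}=\exp(\psi_i(G_i\Phi-\Phi)). \tag{5}$$

As in [3], the game serves to derive (4), and our theorems concern the equation.

***Definition 1***

*A bounded continuous function $\Phi$ on $[0,T]\times\mathbb R^d$ with $\Phi(T,\cdot)=0$ is a viscosity solution if it solves (4) in the sense of [18], with $J\Phi$ regarded as a given continuous function. It is called Lipschitz if it is Lipschitz continuous in $x$ uniformly in $t$.*

A test function touching a Lipschitz solution has a bounded spatial gradient. Hence all terms on the right-hand side of (4) other than the second-order one are bounded. The function $u(t,x)=\Phi(T-t,x)$ therefore belongs to the following class, in which $q$ and $\beta$ may range over arbitrary sets and the $\sigma^{q\beta}$ need not have the block form above. Set

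$$F(x,X)=\inf_q\sup_\beta\tfrac12\operatorname{tr}(a^{q\beta}(x)X).$$

***Assumption 2***

$U\subset\mathbb R^d$ is open, $K\ge1$, and $0<\gamma\le1$. For all $q,\beta$ and $x,y\in U$,

$$|\sigma^{q\beta}(x)|\le K,\qquad|\sigma^{q\beta}(x)-\sigma^{q\beta}(y)|\le K|x-y|^\gamma.$$

The function $u$ is continuous in $(0,T)\times U$, is $K$-Lipschitz in $x$, and satisfies in the viscosity sense

$$-K\le\partial_tu-F(x,D^2u)\le K. \tag{6}$$

***Definition 2***

*The set of noise directions at $x$ is*

$$\mathcal E(x)=\{e\in\mathbb R^d:\ e\otimes e\le a^{q\beta}(x)\ \text{for all }q,\beta\}.$$

Equivalently, for every $(q,\beta)$ there is $\xi$ with $|\xi|\le1$ and $\sigma^{q\beta}(x)\xi=e$. In (4), each column $A_j(x)$ of $A(x)$ is a noise direction. No regularity of $x\mapsto\mathcal E(x)$ is assumed.

## 3. Mathematical analysis

### 3.1 Key lemmas

Let **Assumption 2** hold. Fix $d_0>0$, a point $(t_0,x_0)\in(0,T)\times U$ with $t_0\ge d_0$ and $\operatorname{dist}(x_0,\partial U)\ge d_0$, and $e\in\mathcal E(x_0)$. With $s=\min\{1,d_0\}/5$, replace $u$, $\sigma^{q\beta}$, $e$ by

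$$\frac{u(t_0+s^2t/K^2,\,x_0+sx)}{Ks},\qquad\frac{\sigma^{q\beta}(x_0+sx)}{K},\qquad\frac eK.$$

We may thus assume that $K=1$, $(t_0,x_0)=(0,0)$, and that $u$ is defined near $[-1,0]\times\mathbb B_4$. In particular, $|e|\le1$. In this sub-section, $C$ depends only on $\gamma$.

For $0<r\le1$, set $\mathcal C_r=[-r^2,0]\times\mathbb B_r\times[0,r]$ and

$$w(t,x,h)=\tfrac12\bigl(u(t,x+he)-u(t,x-he)\bigr),\qquad w_r(t,x,h)=r^{-1}w(r^2t,rx,rh).$$

Then $|w_r|\le h$ in $\mathcal C_1$, and $w_r$ is 1-Lipschitz in $x$ and in $h$. Define

$$\mathcal P\phi=\phi_t-\tfrac12\phi_{hh}-\tfrac12\Lambda^+(D_x^2\phi).$$

The parabolic boundary $\partial_p\mathcal D$ of a cylinder $\mathcal D=[-\tau,0]\times\mathbb B_\rho\times[0,\ell]$ is its part where $t=-\tau$, $|x|=\rho$, or $h\in\{0,\ell\}$. The first lemma is an approximate maximum principle.

***Lemma 1***

*Let $v=w_r$ or $v=-w_r$. Let $\mathcal D\subset\mathcal C_1$ be a cylinder as above, and let $\phi$ be smooth with $\mathcal P\phi\ge0$ in $\mathcal D$. If $v\le\phi$ on $\partial_p\mathcal D$, then $v\le\phi+20r^\gamma$ in $\mathcal D$.*

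**(Proof of Lemma 1)**

Since $-e\in\mathcal E(0)$, it suffices to treat $v=w_r$. Put $\epsilon=r^\gamma$, and write $u$ and $\sigma^{q\beta}$ for $r^{-1}u(r^2t,rx)$ and $\sigma^{q\beta}(rx)$. Then (6) holds with $\epsilon$ in place of $K$, and $|\sigma^{q\beta}(p)-\sigma^{q\beta}(0)|\le3\epsilon$ for $|p|\le3$. For $\eta>0$, maximize

$$\Psi=u(t,p)-u(t,p')-2\phi(t,x,h)-\frac{|p-x-he|^2+|p'-x+he|^2}{\epsilon}-39\epsilon(t+\tau)-\frac{\eta}{|t|}$$

over $p,p'\in\mathbb B_4$ and $(t,x,h)\in\mathcal D$ with $t<0$. By Lipschitz continuity, $\Psi\le2(v-\phi)+\epsilon/2$ everywhere. At a maximizer, $|p-x-he|$ and $|p'-x+he|$ are at most $\epsilon$, so $|p|,|p'|\le3$.

Suppose that the maximizer has $(t,x,h)\notin\partial_p\mathcal D$. Apply the parabolic theorem of sums [18, Theorem 8.3] to the three functions $u(t,p)$, $-u(t,p')$, and $-2\phi(t,x,h)$. Choose its parameter so that the upper matrix bound is at most twice the Hessian of the quadratic penalty. We obtain a limiting superjet of $u$ at $(t,p)$ and a limiting subjet at $(t,p')$, with time components $b_1,b_2$ and matrices $X,Y$. They satisfy $b_1-b_2\ge2\phi_t+39\epsilon$ and, for all $y,y',\zeta\in\mathbb R^d$ and $s\in\mathbb R$,

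$$Xy\cdot y-Yy'\cdot y'\le2D^2_{(x,h)}\phi\,(\zeta,s)\cdot(\zeta,s)+\frac4\epsilon\bigl(|y-\zeta-se|^2+|y'-\zeta+se|^2\bigr). \tag{7}$$

Fix $(q,\beta)$ and omit it from the notation. Choose $|\xi|\le1$ with $\sigma(0)\xi=e$, and write $I=\xi\otimes\xi+\sum_j\xi_j\otimes\xi_j$. Use (7) with $(y,y',\zeta,s)$ equal to

$$(\sigma(p)\xi,\,-\sigma(p')\xi,\,0,\,1)\qquad\text{and}\qquad(\sigma(p)\xi_j,\,\sigma(p')\xi_j,\,\sigma(0)\xi_j,\,0).$$

The first choice reflects the noise along $e$, and the others synchronize the remaining noise. Since $\sum_j|\sigma(0)\xi_j|^2\le1$, summation gives

$$\operatorname{tr}(a(p)X)-\operatorname{tr}(a(p')Y)\le2\phi_{hh}+2\Lambda^+(D_x^2\phi)+72\epsilon\le4\phi_t+72\epsilon.$$

This holds for every $(q,\beta)$. Therefore

$$b_1-b_2\le F(p,X)-F(p',Y)+2\epsilon\le2\phi_t+38\epsilon,$$

a contradiction. Hence the maximizer has $(t,x,h)\in\partial_p\mathcal D$, and $\Psi\le\epsilon/2$ everywhere. Take $p=x+he$ and $p'=x-he$, and let $\eta\to0$.

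□

For $P=(t,x,h)$, set $\|P\|=\max\{|t|^{1/2},|x|,h\}$. Let $M_\pm(r)$ be the least number $M$ such that

$$\pm w(P)\le Mh+320\|P\|^{1+\gamma}\quad\text{in }\mathcal C_r, \tag{8}$$

and put $\Delta(r)=M_+(r)+M_-(r)$. Both $M_\pm$ are nondecreasing in $r$. Using $|w|\le h$ and letting $P=(0,0,h)\to0$, we see that $|M_\pm|\le1$ and $0\le\Delta\le2$. The next lemma carries a bound at one scale to all smaller scales.

***Lemma 2***

*Fix a sign. If $\pm w\le Mh+\varepsilon r$ in $\mathcal C_r$ with $\varepsilon\ge0$, then $M_\pm(r/2)\le M+24\varepsilon+Cr^\gamma$.*

**(Proof of Lemma 2)**

For $-1/4\le\bar t\le0$ and $|\bar x|\le1/2$, take

$$\phi=Mh+4\varepsilon\bigl(|x-\bar x|^2+(t-\bar t)^2+3h(2-h)\bigr).$$

In $\mathcal C_1$ we have $\mathcal P\phi=8\varepsilon(t-\bar t+1)\ge0$. On $h=0$ we have $\phi\ge0=w_r$. On the rest of $\partial_p\mathcal C_1$ we have $\phi\ge Mh+\varepsilon\ge\pm w_r$. Apply **Lemma 1**, evaluate at $(\bar t,\bar x,h)$, and scale back. This gives

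$$\pm w\le(M+24\varepsilon)h+80(r/2)^{1+\gamma}\quad\text{in }\mathcal C_{r/2}.$$

Repeat the step at the radii $r_j=2^{-j}r$ with $\varepsilon_j=80r_j^\gamma$. Since $\sum_j\varepsilon_j\le Cr^\gamma$, for every $j\ge1$ we get

$$\pm w\le(M+24\varepsilon+Cr^\gamma)h+80r_j^{1+\gamma}\quad\text{in }\mathcal C_{r_j}.$$

If $r_{j+1}<\|P\|\le r_j$, the last term is at most $320\|P\|^{1+\gamma}$.

□

The following reduction of the oscillation is the main step.

***Lemma 3***

*If $0<\delta\le\Delta(r)$ and $\mu=4\cdot10^4/\delta^2$, then*

$$\Delta(\delta r/400)\le\Delta(r)-\exp(-\mu)+Cr^\gamma/\delta. \tag{9}$$

**(Proof of Lemma 3)**

Put $\rho=\delta/100$, so that $\mu=4/\rho^2$, and let $P_0=(-\rho^2,0,1/2)$. The two numbers $M_\pm(r)/2\mp w_r(P_0)$ have sum $\Delta(r)/2$. Hence, for one of the signs, $v=\pm w_r$ and $M=M_\pm(r)$ satisfy

$$v(P_0)\le M/2-\delta/4,\qquad v\le Mh+320r^\gamma\ \text{ in }\mathcal C_1. \tag{10}$$

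We first spread the gap at $P_0$ over a small set. Let $R^2=|x|^2+(h-1/2)^2$. On the parabolic boundary of $[-\rho^2,0]\times\mathbb B_1\times[0,1]$ we have $v-v(P_0)\le3R$. At the initial time this follows from Lipschitz continuity. Elsewhere it follows from $R\ge1/2$ and $|v|\le h$. The function

$$\phi=v(P_0)+\frac{3\rho}2+\frac3{2\rho}\bigl(R^2+2(t+\rho^2)\bigr)$$

satisfies $\phi\ge v(P_0)+3R$ and $\mathcal P\phi=0$. By **Lemma 1**, for $-\rho^2\le t\le0$ and $|x|\le2\rho$,

$$v(t,x,1/2)\le v(P_0)+\tfrac{21}2\rho+20r^\gamma\le M/2-\delta/8+20r^\gamma. \tag{11}$$

We now carry the gap to $h=0$ through the thin cylinder $\mathcal D=[-\rho^2,0]\times\mathbb B_{2\rho}\times[0,1/2]$. Set

$$\chi=\frac{\rho^2-t-|x|^2}{2\rho^2},\qquad S=\exp(\mu^2t/2)\frac{\sinh(\mu h)}{\sinh(\mu/2)},\qquad\Gamma=\chi S-2\exp(-2\mu)h.$$

We have $S\ge0$, $S_t=\frac12S_{hh}$, $\chi_t=-1/(2\rho^2)$, and $D_x^2\chi=-I/\rho^2$. Thus $\mathcal P(-\Gamma)=0$.

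On $h=1/2$ we have $\Gamma\le1$. On the rest of $\partial_p\mathcal D$ we have $\Gamma\le0$. Indeed, $S=0$ on $h=0$, and $\chi<0$ on $|x|=2\rho$. At $t=-\rho^2$ we have $\chi\le1$, and $S\le2\exp(-2\mu)h$ by the convexity of $\sinh$. Consequently, (10), (11), and **Lemma 1** yield

$$v\le Mh-\frac\delta8\Gamma+340r^\gamma\quad\text{in }\mathcal D.$$

In $\mathcal C_{\rho/2}$ we have $\chi\ge3/8$ and $S\ge2\mu\exp(-\mu)h$. Since $\delta\le2$,

$$\frac\delta8\Gamma\ge\frac\delta8\Bigl(\frac34\mu-2\Bigr)\exp(-\mu)h\ge\exp(-\mu)h.$$

Scaling back gives $\pm w\le(M-\exp(-\mu))h+340r^{1+\gamma}$ in $\mathcal C_{\rho r/2}$. By **Lemma 2**,

$$M_\pm(\rho r/4)\le M-\exp(-\mu)+Cr^\gamma/\delta.$$

For the other sign, monotonicity gives $M_\mp(\rho r/4)\le M_\mp(r)$. Adding the two bounds proves (9).

□

### 3.2 Differentiability of viscosity solutions

The following theorem is our first main result.

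***Theorem 1***

*Let **Assumption 2** hold. For every $(t,x)\in(0,T)\times U$, the restriction of $u(t,\cdot)$ to $x+\operatorname{span}\mathcal E(x)$ is differentiable at $x$.*

*Moreover, for each $d_0>0$ there is a constant $C=C(K,\gamma,d_0)$, independent of the dimension, with the following property. If $t,t'\in[d_0,T)$, the points $x,x'\in U$ are at distance at least $d_0$ from $\partial U$, and $e\in\mathcal E(x)$, $e'\in\mathcal E(x')$, then*

$$|u(t,x+he)-u(t,x)-h\,\partial_eu(t,x)|\le C|h|\,\omega(|h|)\qquad(|h|\le1/C), \tag{12}$$

$$|\partial_eu(t,x)-\partial_{e'}u(t',x')|\le C\,\omega(|t-t'|+|x-x'|)+K|e-e'|. \tag{13}$$

**(Proof of Theorem 1)**

Use the normalization of Section 3.1 and fix $\delta\in(0,2]$. Take $r_0=\exp(-C_1/\delta^2)$, with $C_1=C_1(\gamma)$ so large that the last term in (9) is at most $\frac12\exp(-\mu)$ for $r\le r_0$. Put $r_k=(\delta/400)^kr_0$.

As long as $\Delta(r_k)\ge\delta$, **Lemma 3** gives $\Delta(r_{k+1})\le\Delta(r_k)-\frac12\exp(-\mu)$. Since $0\le\Delta\le2$, there is $k\le4\exp(\mu)$ with $\Delta(r_k)<\delta$. For this $k$,

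$$\ln(1/r_k)\le C_1/\delta^2+4\exp(\mu)\ln(400/\delta)\le\exp(C_2/\delta^2).$$

By monotonicity, $\Delta(r)<\delta$ whenever $\ln\ln(1/r)\ge C_2/\delta^2$. Since $\delta$ was arbitrary, $\Delta(r)\le C\omega(r)$ for all $r\le1$.

Let $z=\lim_{r\to0}M_+(r)=-\lim_{r\to0}M_-(r)$. Then $-M_-(r)\le z\le M_+(r)$, and (8) gives $|w-zh|\le Cr\omega(r)$ in $\mathcal C_r$. The function $w$ is odd in $h$, and $u(t,y+he)-u(t,y)=2w(t,y+he/2,h/2)$. Hence $z=\partial_eu(0,0)$. In the original variables we have proved, for $r\le1/C$,

$$|u(s,y+he)-u(s,y)-h\,\partial_eu(t,x)|\le Cr\omega(r) \tag{14}$$

whenever $t-r^2\le s\le t$, $|y-x|\le r$, and $|h|\le r$.

Taking $(s,y)=(t,x)$ and $r=|h|$ gives (12). Next, choose a basis $e_1,\dots,e_n\in\mathcal E(x)$ of $\operatorname{span}\mathcal E(x)$. Move from $x$ to $x+\sum_ih_ie_i$ along one basis vector at a time, and apply (14) to each move. The total increment is $\sum_ih_i\partial_{e_i}u(t,x)+o(\max_i|h_i|)$, which proves differentiability.

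For (13), assume $t'\le t$ and let $r=|t-t'|^{1/2}+|x-x'|$. The cases $r=0$ and $r>1/C$ follow from Lipschitz continuity. Otherwise, take $h=r$. Compare (14) at $(s,y)=(t',x')$ with (12) at $(t',x',e')$, using

$$|u(t',x'+re)-u(t',x'+re')|\le Kr|e-e'|.$$

Division by $r$ gives (13), because $\omega(r)\le C\omega(|t-t'|+|x-x'|)$.

□

***Remark 2***

The noise must be present under all controls. For example, $u=-|x|$ solves $\partial_tu=\frac12\max\{0,u_{xx}\}$.

***Remark 3***

Only the inequalities (6) were used. The theorem therefore applies to locally Lipschitz solutions of stationary equations, such as the ergodic version of (4). It also applies locally to Lipschitz solutions of $\min\{\partial_tu-F(x,D^2u),\,u-\varphi\}=0$ with $\varphi\in C^2$, because a test function touching $u$ from above at a contact point also touches $\varphi$ from above. This gives smooth fit along noise directions.

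### 3.3 Optimality of the modulus and of the Lipschitz assumption

For $x\in\mathbb R$ and $y_1,y_2\in\mathbb R^2$, consider

$$\partial_tu=\tfrac12u_{xx}+\tfrac12\min_{i=1,2}\Lambda(D^2_{y_i}u). \tag{15}$$

The manager selects a plane, and nature selects a direction of noise in that plane. We regard (15) as a constant-coefficient equation in $(x,y_1,y_2,\kappa)\in\mathbb R^6$, where $\kappa$ has no dynamics. The unit vector of the $x$-axis is a noise direction everywhere.

***Theorem 2***

*(i) Equation (15) has a viscosity solution $u$ in $(0,\infty)\times\mathbb R^6$ that is locally Lipschitz in space and has the following property. There are $c>0$ and points $P_n\ne P_n'$ of $\mathbb R^6$, both tending to $0$, such that*

$$\partial_xu(1,P_n)-\partial_xu(1,P_n')\ge c\,\omega(|P_n-P_n'|).$$

*(ii) For every $\alpha\in(0,1)$, equation (15) has a viscosity solution that is locally $\alpha$-Hölder in space and such that $x\mapsto u(1,x,0,0,0)$ is not differentiable at $x=0$.*

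The mechanism in (i) is as follows. Once the manager has used one plane for a time $\tau$, changing planes costs about $\sqrt\tau$ and gains about $\kappa|B_\tau|$. A change is attractive only at scales where $|B_\tau|$ is of order $\sqrt\tau/\kappa$. Roughly one dyadic scale in $\exp(c/\kappa^2)$ is of this kind.

**(Proof of Theorem 2)**

*Step 1: construction.* Let $0.9\le\alpha\le1$. This range suffices for (ii), and $\alpha=1$ will give (i). For $\rho_1,\rho_2\ge0$, set

$$W_0(x,\rho_1,\rho_2)=\min\{\kappa x+\rho_2^{\alpha/2},\,-\kappa x+\rho_1^{\alpha/2}\},$$

$$W(t,x,\rho_1,\rho_2)=\inf_q\mathbb E\,W_0\Bigl(x+B_t,\ \rho_1+\int_0^tq_s\,\mathrm ds,\ \rho_2+\int_0^t(1-q_s)\,\mathrm ds\Bigr).$$

Here $B$ is one-dimensional and $q$ is progressively measurable with values in $[0,1]$. This is a standard one-player problem with a uniformly continuous cost. Thus $W$ is continuous and satisfies the dynamic programming principle at bounded stopping times [6, Chapter 3].

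By its definition, $W$ is concave in $(x,\rho_1,\rho_2)$, is $|\kappa|$-Lipschitz in $x$, and is nondecreasing in each $\rho_i$. Moreover,

$$W(t,x,\rho_1,\rho_2)=W(t,-x,\rho_2,\rho_1),\qquad W(t,x,\rho_1,\rho_2)\le W(t,x,\rho_1,0)+\rho_2^{\alpha/2}. \tag{16}$$

Put $u=W(t,x,|y_1|^2,|y_2|^2)$. The functions $y\mapsto(|y|^2+c)^{\alpha/2}$, $c\ge0$, have $\alpha$-Hölder constant at most one. Hence $u$ is $\alpha$-Hölder in $(y_1,y_2)$. It is locally Lipschitz in $(x,\kappa)$.

We check (15). Dynamic programming over a time $\delta$ gives

$$W(t,x,\rho_1,\rho_2)=\inf_q\mathbb E\,W(t-\delta,x+B_\delta,\rho_1+\delta\vartheta_1,\rho_2+\delta\vartheta_2), \tag{17}$$

where $\vartheta_1=\delta^{-1}\int_0^\delta q_s\,\mathrm ds$ and $\vartheta_2=1-\vartheta_1$. Let $\varepsilon_1,\varepsilon_2$ be independent symmetric signs, independent of $B$. For unit vectors $v_i\in\mathbb R^2$, set $Y_i=y_i+\varepsilon_i\sqrt{\delta\vartheta_i}\,v_i$.

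Suppose that a smooth $\phi$ touches $u$ from above. Fix $i$, take $\vartheta_i=1$, and choose $v_i\perp y_i$. Then $|Y_i|^2=|y_i|^2+\delta$ exactly. Taylor's formula in (17) gives

$$\phi_t\le\tfrac12\phi_{xx}+\tfrac12D^2_{y_i}\phi\,v_i\cdot v_i\le\tfrac12\phi_{xx}+\tfrac12\Lambda(D^2_{y_i}\phi).$$

Suppose instead that $\phi$ touches $u$ from below. Let $v_i$ be a top eigenvector of $D^2_{y_i}\phi$. The average of $|Y_i|^2$ over the signs is $|y_i|^2+\delta\vartheta_i$. By concavity, the expectation in (17) is at least $\mathbb E\,u(t-\delta,x+B_\delta,Y_1,Y_2)$. Taylor's formula, whose remainder is uniform in $q$, now gives

$$\phi_t\ge\tfrac12\phi_{xx}+\tfrac12\min_i\Lambda(D^2_{y_i}\phi).$$

Thus $u$ solves (15).

*Step 2: a region in which the manager does not change planes.* Set $c_0=1/100$ and let $0<\kappa\le c_0$. Define

$$V(\tau,x,\rho)=W(1-\tau,x,\tau-\rho,\rho),\qquad0\le\rho\le\tau\le1.$$

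In these variables, $x$ is a Brownian motion in the time $\tau$, and the manager increases $\rho$ at any rate in $[0,1]$. The function $V$ is concave in $\rho$, and $V(\tau,0,\cdot)$ is symmetric about $\tau/2$. Put

$$\tau_k=4^{-k},\qquad s_k=\tau_k/8,\qquad\mathcal G_k=\{(\tau,x):\ \tau_k\le\tau\le1,\ \kappa|x|\le c_0\tau^{\alpha/2}\}.$$

Let $\pi_k$ be the probability that a Brownian motion started at $(\tau_k,0)$ meets the lateral boundary of $\mathcal G_k$ by time one. Apply the bound $\mathbb P(\sup_{s\le t}|B_s|\ge R)\le2\exp(-R^2/(2t))$ to each interval $[\tau_{j+1},\tau_j]$. For $k\le n$, this gives

$$\pi_k\le2\sum_{j=0}^{n-1}\exp\Bigl(-\frac{c_0^2\,4^{j(1-\alpha)}}{8\kappa^2}\Bigr). \tag{18}$$

Suppose that the right-hand side is at most $1/4$. We prove by induction that, for $0\le k\le n$,

$$V(\tau_k,0,s_k)-V(\tau_k,0,0)\ge\tfrac34s_k^{\alpha/2}. \tag{19}$$

The case $k=0$ follows from the formula for $W_0$.

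Assume (19) for the indices $0,\dots,k$, where $k<n$, and write $V_k=V(\tau_k,0,0)$. By concavity and symmetry, $V(\tau_k,0,\rho)\ge V_k+\frac34s_k^{\alpha/2}$ for $\rho\in[s_k,\tau_k-s_k]$. Take $(\tau,x)\in\mathcal G_{k+1}$ with $\tau\le\tau_k$. If we start from $\rho=\tau/2\ge s_k$, every control places $\rho$ in this interval at time $\tau_k$. Since $\kappa(|x|+\sqrt{\tau_k})\le2c_0\tau_k^{\alpha/2}$, dynamic programming gives

$$V(\tau,x,\tau/2)\ge V_k+\tfrac34s_k^{\alpha/2}-2c_0\tau_k^{\alpha/2}.$$

On the other hand, keep $\rho$ constant, and use (16) and monotonicity in $\rho_1$. This gives

$$V(\tau,x,s_k/3)\le V_k+(s_k/3)^{\alpha/2}+2c_0\tau_k^{\alpha/2}.$$

For $0.9\le\alpha\le1$ we have $(\frac34-3^{-\alpha/2})8^{-\alpha/2}>0.049>4c_0$. Therefore $V(\tau,x,s_k/3)<V(\tau,x,\tau/2)$. By concavity, $V(\tau,x,\cdot)$ is increasing on $[0,s_k/3]$. The same argument for the earlier indices shows that this monotonicity holds throughout $\mathcal G_{k+1}$.

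Now fix $\rho\le s_{k+1}=s_k/4$. Apply dynamic programming over a time $s_k/12$, stopped at the lateral boundary of $\mathcal G_{k+1}$ or at time one. The controlled variable stays in $[\rho,s_k/3]$, so the infimum is attained by keeping it constant. By iteration and the Markov property,

$$V(\tau,x_\tau,\rho)\ \text{is a bounded martingale until this stopping time}, \tag{20}$$

for a Brownian motion $x_\tau$ started anywhere in $\mathcal G_{k+1}$.

The difference $V(\cdot,\cdot,s_{k+1})-V(\cdot,\cdot,0)$ is nonnegative in $\mathcal G_{k+1}$. At time one it equals $s_{k+1}^{\alpha/2}$, because

$$V(1,x,\rho)=\kappa x+\rho^{\alpha/2}\qquad\text{for }\kappa|x|\le c_0,\ \rho\le1/8. \tag{21}$$

By (20), its value at $(\tau_{k+1},0)$ is at least $(1-\pi_{k+1})s_{k+1}^{\alpha/2}$. This completes the induction. In particular, (20) holds in $\mathcal G_n$ with $\rho=0$.

*Step 3: the derivative.* Start two parallel Brownian paths at $(\tau_n,0)$ and $(\tau_n,h)$, with $h>0$ small. Stop them when either meets the lateral boundary, or at time one. The difference of their values of $V(\cdot,\cdot,0)$ is at least $-\kappa h$. By (21), it equals $\kappa h$ if neither path meets the boundary. The probability of that event tends to $1-\pi_n$ as $h\to0$. Hence the right derivative, which exists by concavity, satisfies

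$$\partial_x^+V(\tau_n,0,0)\ge\kappa(1-2\pi_n)\ge\kappa/2. \tag{22}$$

For (i), take $\alpha=1$ and $\kappa_n=c_0(8\ln(8n))^{-1/2}$. The right-hand side of (18) then equals $1/4$. In this case $u$ has the scaling property $u(c^2t,cx,cy_1,cy_2,\kappa)=c\,u(t,x,y_1,y_2,\kappa)$ for $c>0$. Choose $p_n\in\mathbb R^2$ with $|p_n|^2=\tau_n/(1-\tau_n)$, and set

$$P_n=(0,p_n,0,\kappa_n),\qquad P_n'=(0,0,p_n,\kappa_n).$$

The derivative $\partial_xu$ exists by **Theorem 1**. By (22), scaling, and the symmetry in (16),

$$\partial_xu(1,P_n)\ge\kappa_n/2,\qquad\partial_xu(1,P_n')\le-\kappa_n/2.$$

Since $|P_n-P_n'|\le2^{1-n}$ and $\omega(2^{1-n})\le C\kappa_n$, (i) follows.

For (ii), take $\alpha<1$. Fix $\kappa>0$ so small that the right-hand side of (18) is at most $1/4$ for all $n$, and regard $u$ as independent of its last coordinate. By (22) and concavity,

$$V(\tau_n,x,0)\le V(\tau_n,0,0)-\kappa|x|/2\qquad(x\le0).$$

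Let $n\to\infty$. Since $W(1,\cdot,0,0)$ is even, we obtain $W(1,x,0,0)\le W(1,0,0,0)-\kappa|x|/2$ for all $x$. This is a corner at $x=0$.

□

### 3.4 Problem with unbounded ambiguity

We return to (4). The Lipschitz bound below adapts a known change of the unknown [19, 20]. The differentiability then follows from **Theorem 1**.

***Theorem 3***

*Under **Assumption 1**, equation (4) has exactly one bounded Lipschitz viscosity solution $\Phi$. The derivatives*

$$Z_j(t,x)=\partial_{A_j(x)}\Phi(t,x),\qquad j=1,\dots,m,$$

*exist at every point of $[0,T)\times\mathbb R^d$ and are bounded. For each $d_0>0$, they have a modulus of continuity $C\omega$ on $[0,T-d_0]\times\mathbb R^d$. In particular, the distortions $\lambda^*=\psi_0Z$ and $\theta^{(i)*}$ in (5) are bounded continuous functions on $[0,T)\times\mathbb R^d$.*

**(Proof of Theorem 3)**

We work with $u(t,x)=\Phi(T-t,x)$ and set $R=T\sup|f|$. Replace the quadratic term by $H_n(A^\top Du)$, where

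$$H_n(z)=\max_{|\lambda|\le n}\Bigl(\lambda\cdot z-\frac{|\lambda|^2}{2\psi_0}\Bigr).$$

This function is convex and $C^1$, with $H_n(0)=0$ and $|DH_n(z)|\le\psi_0|z|$. In $J$, truncate $G_iu-u$ to $[-2R,2R]$.

With $Ju$ frozen, this is a local Isaacs equation with bounded Lipschitz coefficients. For bounded uniformly continuous initial data and sources, such an equation has a bounded uniformly continuous solution. It obeys the comparison principle for bounded continuous sources that are uniformly continuous in $x$ [18, 21]. The truncated $J$ is Lipschitz in the supremum norm. Banach's fixed point theorem on successive short time intervals therefore gives a solution $u$. Since $J$ is nondecreasing in $G_iu-u$ and vanishes on constants, the maximum principle gives $|u|\le R$. The truncation of $J$ is thus inactive.

We next prove a Lipschitz bound independent of $n$. Put $k(s)=1+4R^2-(s+R)^2$, so that $k\ge1$, $k'\le0$, and $k''=-2$ on $[-R,R]$. Then $v=\int_0^u\mathrm ds/k(s)$ solves

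$$\partial_tv=\min_q\max_\beta\Bigl\{\tfrac12\operatorname{tr}(a^{q\beta}D^2v)+b\cdot Dv+\mathcal H\bigl(v,(\sigma^{q\beta})^\top Dv\bigr)+\frac{f+Ju}{k}\Bigr\}. \tag{23}$$

Here $\mathcal H(v,\zeta)=\frac12k'|\zeta|^2+H_n(k\zeta_A)/k$, the vector $\zeta_A$ consists of the first $m$ components of $\zeta$, and $k,k'$ are evaluated at $u=u(v)$. By convexity, $H_n(kz)/k$ is nondecreasing in $k$. Hence $\partial_v\mathcal H\le-|\zeta|^2$. Also $|D_\zeta\mathcal H|\le C|\zeta|$, where from now on $C$ is independent of $n$. For $v>v'$ in the bounded range of $v$, Young's inequality gives

$$\mathcal H(v,\zeta)-\mathcal H(v',\zeta')\le-(v-v')|\zeta|^2+C(|\zeta|+|\zeta-\zeta'|)|\zeta-\zeta'|\le\frac{C|\zeta-\zeta'|^2}{v-v'}. \tag{24}$$

Let $\mu>0$ and suppose that

$$\Theta=\sup_{t,x,y}\bigl\{\exp(-\mu t)(v(t,x)-v(t,y))-|x-y|\bigr\}>0.$$

Subtract $\eta\bigl(\sqrt{1+|x|^2}+\sqrt{1+|y|^2}+(T-t)^{-1}\bigr)$ and take a maximizer. For small $\eta>0$, it has $t>0$ and $x\ne y$. Write $L=\exp(\mu t)$ and $\delta=v(t,x)-v(t,y)$. As $\eta\to0$,

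$$\delta=L(\Theta+|x-y|)+o(1),$$

so $L|x-y|\le\delta$. Apply the theorem of sums to (23). The difference of the time derivatives is at least $\mu\delta$.

Up to $o(1)$, the second-order and drift terms contribute at most $CL|x-y|\le C\delta$. By (24), the term $\mathcal H$ contributes at most $CL^2|x-y|^2/\delta\le C\delta$. Since the jumps are nonexpansive,

$$v(t,j_i(x,z))-v(t,j_i(y,z))\le L(\Theta+|x-y|)=\delta+o(1).$$

Hence the last term of (23) also contributes at most $C\delta+o(1)$. We obtain $\mu\delta\le C\delta+o(1)$, which is impossible for $\mu>C$ because $\delta\ge\Theta+o(1)$.

Thus $u$ has a Lipschitz constant $L_0$ independent of $n$. For $n\ge\psi_0L_0\sup|A|$, the truncation $H_n$ is inactive, and we obtain a solution of (4).

Any two bounded Lipschitz solutions solve one and the same local equation, for large $n$, with the respective sources $Ju_1$ and $Ju_2$. Comparison gives

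$$\sup_{[0,t]\times\mathbb R^d}|u_1-u_2|\le Ct\sup_{[0,t]\times\mathbb R^d}|u_1-u_2|.$$

Uniqueness follows on successive short intervals.

Finally, the construction with the horizon $T+1$ extends $u$ beyond time $T$. **Assumption 2** holds with $U=\mathbb R^d$ and $\gamma=1$. Each $A_j$ is Lipschitz and $A_j(x)\in\mathcal E(x)$. **Theorem 1** gives the assertions on $Z$.

□

The next corollary treats the structure used in [3], where the intervention acts along the noise. It connects the viscosity and distribution approaches.

***Corollary 1***

*In **Theorem 3**, suppose that $\Sigma=0$, that nothing depends on $\beta$, and that $b=b_0(x)+A(x)r(q)$ with $r$ continuous. Then the feedback set*

$$\operatorname*{arg\,min}_{q\in Q}\{r(q)\cdot Z(t,x)+f(x,q)\}$$

*is defined at every point of $[0,T)\times\mathbb R^d$ and has a closed graph. If $A\in C^2(U)$ for an open set $U$, then $\Phi$ solves (4) in the sense of distributions in $(0,T)\times U$.*

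**(Proof of Corollary 1)**

The first assertion follows from the continuity of $Z$. Any test function $\phi$ touching $\Phi$ satisfies $A^\top D\phi=Z$ at the touching point. Hence $\Phi$ is a viscosity solution of the linear equation

$$-\partial_t\Phi-\tfrac12\operatorname{tr}(AA^\top D^2\Phi)-b_0\cdot D\Phi=\min_q\{r(q)\cdot Z+f\}+\frac{\psi_0}2|Z|^2+J\Phi,$$

whose right-hand side is continuous. Ishii [22] proved that a continuous viscosity solution of a linear degenerate elliptic equation is a distribution solution if the second-order coefficients are $C^{1,1}$, the first-order coefficients are Lipschitz, and the remaining data are continuous. Apply this result locally in $(t,x)$, and note that $Z=A^\top D\Phi$ almost everywhere.

□

Uniform convergence of a numerical value function also yields uniform convergence of the computed drift distortion, provided that the differencing step is chosen suitably.

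***Corollary 2***

*In **Theorem 3**, let $\hat\Phi$ satisfy $\sup|\hat\Phi-\Phi|\le\varepsilon$ with $\varepsilon>0$ small, and set $h=\sqrt\varepsilon$. Then, on $[0,T-d_0]\times\mathbb R^d$,*

$$\Bigl|\psi_0\frac{\hat\Phi(t,x+hA_j(x))-\hat\Phi(t,x)}h-\lambda_j^*(t,x)\Bigr|\le C\omega(\varepsilon).$$

**(Proof of Corollary 2)**

By (12), the left-hand side is at most $2\psi_0\varepsilon/h+C\omega(h)\le C\omega(\varepsilon)$.

□

## 4. Conclusions

For HJBI equations with bounded Hölder diffusion coefficients and bounded lower-order terms, a Lipschitz viscosity solution is continuously differentiable, in the interior, along every noise direction. The equation may be nonconvex and arbitrarily degenerate in the other directions. The optimal modulus in this class is $(\ln\ln(1/r))^{-1/2}$, and the conclusion fails for Hölder solutions. In the population model, the formulas for the worst-case distortions hold pointwise and define continuous functions, even with controlled diffusion and unbounded ambiguity.

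Several questions remain. In the example of Section 3.3, both players act on the diffusion, and we have not determined the best modulus when only one does. Diffusion coefficients that depend on the gradient are not covered. The Lipschitz constant in **Theorem 3** may grow with $T$, so the ergodic limit needs a separate estimate. Finally, we have not addressed the dynamic programming principle for the game (3) or the solvability of its closed-loop dynamics.
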